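# A SHORT PROOF OF THE TASK-RETRIEVAL ERROR BOUND FOR CONTINUAL FINE-TUNING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A continually fine-tuned model with one adapter per task must choose an adapter for each test input. PROTEUS chooses by Gaussian likelihood, and its main theorem bounds the chance of a wrong choice by a quantity exponentially small in the embedding dimension. We show that the theorem is false as first printed, so any proof must strengthen a hypothesis. Its authors have since restated it under a concentration condition. Under convex concentration, we prove a sharper form of the restated bound in three short steps, without quoting any tail inequality. The idea is to work with the Mahalanobis distance instead of its square. We also prove the original inequality, with every constant unchanged, when its variance bound is strengthened to a one-sided sub-Gaussian bound. For Gaussian embeddings this strengthening is automatic.

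## 1 INTRODUCTION

Continual fine-tuning adapts a frozen backbone to a stream of tasks, often by storing a small adapter for each. The task of a test input is unknown, so the right adapter has to be retrieved. PROTEUS [1] fits a Gaussian mixture to the embeddings produced by each adapter and retrieves the adapter with the most likely component.

Its main guarantee, Theorem 3.4 of [1], bounds the retrieval error in terms of a cluster separation factor. The proof applies Bernstein's inequality to a variable of which only the mean and variance are controlled. This gap cannot be filled: **the theorem is false under its printed hypotheses** (Proposition 4.1). A later version by Le, Bui, Hoang and Hoang [2] adds a concentration condition and changes the constants.

**Contribution.** We give short, self-contained proofs of both forms of the bound.

**1. The Revised Bound.** We prove the bound of [2] by applying the concentration hypothesis to one function per competing component. No inequality for quadratic forms is needed. The argument removes two of the three terms in the denominator of the second exponent, and it gives the value $1/8$ for the unspecified constant (Section 3).

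**2. The Original Bound.** We show that a variance bound yields only polynomial decay. With a sub-Gaussian lower tail in its place, we prove the inequality of [1] exactly, and with a maximum in place of the sum (Section 4).

## 2 PROBLEM FORMULATION AND EXISTING BOUNDS

**Problem Formulation.** There are $n\ge2$ tasks. Task $i$ has an embedding $h_i$ into $\mathbb R^d$ and $\tau$ components $(m_i^s,\Lambda_i^s)$, with each $\Lambda_i^s$ positive definite. For an input $x$, put
$$Z_i^s=(h_i(x)-m_i^s)^\top(\Lambda_i^s)^{-1}(h_i(x)-m_i^s).$$
Retrieval returns the task of a component that minimizes $Z_i^s+\log|\Lambda_i^s|$, with ties broken arbitrarily. This is the rule analysed in [1, Eq. 16] and in [2].

Fix a component $(k,t)$ and draw $x$ from its data distribution. Let $E$ be the event that a task other than $k$ is returned, and write $Z_0=Z_k^t$. We call the $J=(n-1)\tau$ components $j=(i,s)$ with $i\ne k$ the *rivals*, and write $Z_j,m_j,\Lambda_j$ for their quantities. With $\kappa=\min_j\log(|\Lambda_j|/|\Lambda_k^t|)$, the rule gives
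$$E\subseteq\{Z_0\ge Z_j+\kappa\ \text{ for some rival } j\}.\tag{1}$$
If the log-determinant is omitted from the score, everything below holds with $\kappa=0$. We abbreviate
$$\mu=(1+\delta)d,\qquad a=d\delta/2+\kappa .$$

**Assumption 2.1** (Gaussian Cluster and Separation). We have $h_k(x)\sim\mathcal N(m_k^t,\Lambda_k^t)$. For some $\delta\ge\max(0,-2\kappa/d)$, every rival satisfies $\mu\le\mathbb EZ_j<\infty$.

Both versions of the theorem assume this. It implies $Z_0\sim\chi_d^2$ and $a\ge0$. The scores may depend on one another in any way.

**Existing Literature.** Three groups of results are relevant.

**1. The Original Bound.** Theorem 3.4 of [1] asserts that
$$\Pr(E)\le e^{-A}+Je^{-B},\qquad A=\frac{d\delta^2}{4\delta+16},\qquad B=\frac{a^2}{2\sigma^2d+2a/3}.\tag{2}$$
It assumes Assumption 2.1 with $\mathbb EZ_j=\mu$, the volume condition $|\Lambda_j|\le e^{d\sigma^2}|\Lambda_k^t|$, and a variance bound of $\sigma^2d$. The variance bound is stated for $h_i(x)$ and used for $Z_j$.

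**2. The Revised Bound.** Section 3.2 of [2] assumes that the embeddings concentrate with constant $K$ and that the covariances have eigenvalues at least $\lambda_0$. With $b=K^2/\lambda_0$ and a universal constant $c>0$, it states
$$\Pr(E)\le\exp\Big(-\frac{d\delta^2}{8\delta+16}\Big)+4J\exp\Big(-\frac{c\,a^2}{b^2d+b\mu+ba}\Big).\tag{3}$$
The standard route to such a bound splits $Z_j$ into a linear and a quadratic part, and then controls the latter by a Hanson–Wright theorem. Such theorems hold under convex concentration [3] and for independent sub-Gaussian coordinates [4].

We had access to the statement of (3), but not to the formal concentration condition or the proof in the appendix of [2]. We therefore cover both standard conditions, the first in Section 3 and the second in Appendix C.

**3. Bounds in a Shared Embedding.** Khademi Nori and Wang [5] bound task confusion through the Bhattacharyya inequality. Heidari, Veasey and Tepper [6] bound routing error by density overlaps. Both compare densities on one frozen feature space, whereas here each task scores the input in its own embedding.

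**Overview of the approach.** We keep the first step of [1], which splits the error event at a threshold. The simplification lies in the treatment of the rivals, which is where the difficulty is.

## 3 RETRIEVAL ERROR VIA UNSQUARED DISTANCES

**I. Intuition.** The score $Z_j$ is quadratic in the embedding, so a concentration hypothesis for Lipschitz functions does not apply to it. Its square root $R$ is convex and Lipschitz, so the hypothesis applies to $R$ as it stands. However, concentration is about $\mathbb ER$, while separation is about $\rho=(\mathbb ER^2)^{1/2}$. The pointwise inequality
$$(R-\rho)^2\le(R-\mathbb ER)^2+\operatorname{Var}R$$
connects the two. Passing to a norm and recentring at its root mean square are familiar devices [7, Chapters 3 and 5]. Our observation is that they suffice here.

**II. Results.** We use convex concentration in the form given by Adamczak [3].

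**Assumption 3.1** (Concentration). There are $K,\lambda_0>0$ such that $\Lambda_j\succeq\lambda_0I$ for every rival, and
$$\Pr\big(|f(h_i(x))-\mathbb Ef(h_i(x))|\ge r\big)\le2e^{-r^2/K^2}$$
for all $i\ne k$, all $r>0$ and all convex $1$-Lipschitz $f:\mathbb R^d\to\mathbb R$.

**Theorem 3.2** (Retrieval Error). *Under Assumptions 2.1 and 3.1, with $b=K^2/\lambda_0$,*
$$\Pr(E)\le\exp\Big(-\frac{d\delta^2}{8\delta+16}\Big)+4J\exp\Big(-\frac{a^2}{8b\mu}\Big).\tag{4}$$
*In particular, (3) holds with $c=1/8$.*

The proof is in Appendix A. The simpler exponent is also easy to invert.

**Corollary 3.3** (Sufficient Separation). *Under the same assumptions, let $0<\epsilon<1$, $L=\log((4J+1)/\epsilon)$ and $y=\max(16,288b)\,L/d$. If $\delta\ge\max(y+\sqrt y,\,-3\kappa/d)$, then $\Pr(E)\le\epsilon$.*

Since $4J+1\le8n\tau$, this gives the separation threshold of [2, Section 3.2] with explicit constants.

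## 4 RECOVERING THE ORIGINAL CONSTANTS

We first determine what a variance bound can give.

**Proposition 4.1** (Variance Gives Only Polynomial Decay).

*(i) For every $d\ge1$ and $\delta>0$, there is an instance with $n=2$, $\tau=1$, $\kappa=0$ and $\sigma=1$ that meets all hypotheses of [1, Theorem 3.4] and has*
$$\Pr(E)\ge\frac1{1+(1+\delta)^2d}.$$
*In this instance the variance bound holds both for $h_i(x)$ and for $Z_j$.*

*(ii) Under Assumption 2.1, if $a>0$ and $\operatorname{Var}Z_j\le\sigma^2d$ for every rival, then*
$$\Pr(E)\le\exp\Big(-\frac{d\delta^2}{8\delta+16}\Big)+\frac{J\sigma^2d}{a^2}.$$

For $d=768$ and $\delta=4$, the error in (i) is at least $1/19201$, while the right side of (2) is below $10^{-166}$. For $\delta\ge1$, the last term in (ii) is within a factor $20$ of the lower bound in (i). Exponential decay therefore requires a hypothesis on tails. It is enough for $\sigma^2d$ to be a sub-Gaussian variance proxy for the lower tail.

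**Theorem 4.2** (Original Bound). *Suppose that Assumption 2.1 holds, that $\sigma>0$, and that every rival satisfies*
$$\mathbb Ee^{-\beta(Z_j-\mathbb EZ_j)}\le e^{\beta^2\sigma^2d/2}\qquad\text{for all }\beta\ge0.\tag{5}$$
*Then $\Pr(E)\le\max(e^{-A},Je^{-B})$, and so (2) holds. If each $h_i(x)$ is Gaussian, with any mean and covariance, then (5) follows from $\operatorname{Var}Z_j\le\sigma^2d$.*

Both results are proved in Appendix B.

## 5 CONCLUSION

Exponentially accurate retrieval needs more than two moments of the rival scores. Under convex concentration, it follows from one Gaussian integral and the fact that a Mahalanobis distance is convex and Lipschitz. The constants originally announced are also valid whenever the rival scores have sub-Gaussian lower tails with proxy $\sigma^2d$.

## REFERENCES

[1] *Continual Fine-Tuning with Provably Accurate and Parameter-Free Task Retrieval.* Manuscript, an earlier version of [2].

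[2] H. T.-T. Le, L. M. Bui, M. Hoang and T. N. Hoang. *Learning Representations for Parameter-Free Retrieval in Continual Fine-Tuning of Pre-Trained Models.* arXiv:2603.13235, 2026.

[3] R. Adamczak. A note on the Hanson–Wright inequality for random vectors with dependencies. *Electron. Commun. Probab.* 20, 2015.

[4] M. Rudelson and R. Vershynin. Hanson–Wright inequality and sub-Gaussian concentration. *Electron. Commun. Probab.* 18, 2013.

[5] M. Khademi Nori and G. Wang. *A Mahalanobis Margin Bound on Task Confusion in Pretrained Class-Incremental Learning: From Infeasibility to Exponential Attenuation.* arXiv:2612.10430, 2026.

[6] A. Heidari, T. Veasey and M. Tepper. *The Geometry Is the Memory: Task-Density Routing for Continual LoRA.* arXiv:2611.33487, 2026.

[7] R. Vershynin. *High-Dimensional Probability.* Cambridge University Press, 2018.

[8] B. Laurent and P. Massart. Adaptive estimation of a quadratic functional by model selection. *Ann. Statist.* 28, 2000.

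[9] D. Hsu. *Quadratic lower tail.* Note, cs.columbia.edu/~djhsu/papers/quadratic-lower_tail.txt.

[10] I. Pinelis. (Quasi)additivity properties of the Legendre–Fenchel transform and its inverse, with applications in probability. *J. Convex Anal.* 24, 889–901, 2017.

[11] I. Bechar. *A Bernstein-type inequality for stochastic processes of quadratic forms of Gaussian variables.* arXiv:0909.3595, 2009.

# APPENDIX

## A BOUNDING THE RETRIEVAL ERROR

**Proof of Theorem 3.2.**

**Step 1: Splitting the error.** Put $u=\delta/2$, so that $(1+u)d-\kappa=\mu-a$. By (1),
$$\Pr(E)\le\Pr\big(Z_0>(1+u)d\big)+\sum_j\Pr(Z_j\le\mu-a).\tag{6}$$

**Step 2: The true component.** This is the usual Chernoff computation for $\chi_d^2$ (cf. [8]). For $\alpha=u/(2+2u)$ we have $\mathbb Ee^{\alpha Z_0}=(1-2\alpha)^{-d/2}=(1+u)^{d/2}$. Hence
$$\mathbb Ee^{\alpha(Z_0-(1+u)d)}=(1+u)^{d/2}e^{-ud/2}=\exp\Big(-\frac d2\int_0^u\frac{z}{1+z}\,dz\Big).\tag{7}$$
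The integrand is at least $z/(1+u)$. By Markov's inequality, the first term of (6) is at most
$$\exp\Big(-\frac{du^2}{4+4u}\Big)=\exp\Big(-\frac{d\delta^2}{8\delta+16}\Big).$$

**Step 3: A rival.** Fix $j=(i,s)$ and put
$$R=\sqrt{Z_j}=\|\Lambda_j^{-1/2}(h_i(x)-m_j)\|,\qquad\rho=\sqrt{\mathbb EZ_j},\qquad W=(R-\mathbb ER)^2.$$
As a function of $h_i(x)$, the distance $R$ is convex and $\lambda_0^{-1/2}$-Lipschitz. Assumption 3.1 thus gives $\Pr(W\ge w)\le2e^{-w/b}$ for $w>0$, and this is trivially true for $w\le0$. Integrating gives $\mathbb EW\le2b$. Since $R\ge0$ and $\rho\ge\mathbb ER$,
$$(R-\rho)^2\le R^2-2R\,\mathbb ER+\rho^2=W+\mathbb EW\le W+2b.$$
If $Z_j\le\mu-a$, then $R\le\sqrt\mu\le\rho$, and so
$$\rho-R\ge\sqrt\mu-R=\frac{\mu-Z_j}{\sqrt\mu+R}\ge\frac a{2\sqrt\mu}.$$
Therefore $p=\Pr(Z_j\le\mu-a)$ satisfies
$$p^2\le p\le\Pr\Big(W\ge\frac{a^2}{4\mu}-2b\Big)\le2e^2\exp\Big(-\frac{a^2}{4b\mu}\Big).$$
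Since $2e^2<16$, we get $p\le4e^{-a^2/(8b\mu)}$. Substituting in (6) proves (4). $\square$

**Proof of Corollary 3.3.** From $\delta\ge-3\kappa/d$ we get $a\ge d\delta/6$. Both exponentials in (4) are then at most $\exp(-d\delta^2/(C(1+\delta)))$, where $C=\max(16,288b)$. Also $\delta^2\ge\delta y+\delta\sqrt y\ge(1+\delta)y$. Thus $\Pr(E)\le(1+4J)e^{-dy/C}=\epsilon$. $\square$

## B ANALYSIS OF THE ORIGINAL BOUND

### B.1 WHAT A VARIANCE BOUND GIVES

The example places an atom at the rival's centre, a known obstruction to lower-tail bounds for quadratic forms [9].

**Proof of Proposition 4.1.** (i) Let $p=1/(1+(1+\delta)^2d)$. An input of task $k\in\{1,2\}$ is a triple $x=(k,g,\xi)$. Here $g\sim\mathcal N(0,I_d)$, and $\xi\in\{0,1\}$ is independent of $g$ with $\Pr(\xi=0)=p$. Give both tasks the signature $(0,I_d)$. With $e_1$ a unit vector, define
$$h_i(k,g,\xi)=\begin{cases}g,&i=k,\\ \xi\sqrt{\mu/(1-p)}\;e_1,&i\ne k.\end{cases}$$
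For either task, the true embedding has the required Gaussian law, $\kappa=0$, and the volume condition holds. The rival score is $Z_j=\xi\mu/(1-p)$, so
$$\mathbb EZ_j=\mu,\qquad\operatorname{Var}Z_j=\frac{\mu^2p}{1-p}=d,\qquad\operatorname{tr}\operatorname{Cov}h_i(x)=\mu p<1\le d.$$
When $\xi=0$ we have $Z_j=0<Z_0$ almost surely, and retrieval fails. Hence $\Pr(E)\ge p$.

(ii) Steps 1 and 2 above use only Assumption 2.1. Bound each rival term in (6) by Chebyshev's inequality. $\square$

### B.2 THE ORIGINAL CONSTANTS

We move the threshold up by $B/3$ and replace the split (6) by a weighted average. The weighting is a linearized form of the Hölder argument for sums of dependent variables [10].

**Proof of Theorem 4.2.** The bound is trivial if $\delta=0$ or $a=0$. Otherwise take $u,\alpha$ as in Appendix A, and put $\beta=2B/a$ and $\theta=(1+u)d+B/3$.

From $e^z\ge1+z$ we get $\beta e^{\alpha z}+\alpha e^{-\beta z}\ge\alpha+\beta$ for all real $z$. Take $z=Z_0-\theta$. On $E$, some rival has $\theta-\kappa-Z_j\ge-z$ by (1). Hence
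$$(\alpha+\beta)\Pr(E)\le\beta\,\mathbb Ee^{\alpha(Z_0-\theta)}+\alpha\sum_j\mathbb Ee^{\beta(\theta-\kappa-Z_j)}.\tag{8}$$

For a rival, use $\theta-\kappa=\mu-a+B/3$, together with $B=\beta a/2$ and $\beta(\sigma^2d+a/3)=a$. By (5) and $\mathbb EZ_j\ge\mu$,
$$\log\mathbb Ee^{\beta(\theta-\kappa-Z_j)}\le-\beta a+\frac{\beta^2}2\Big(\frac a3+\sigma^2d\Big)=-B.$$

For the true component, we use Simpson's rule as a lower bound:
$$\int_0^u\frac z{1+z}\,dz\ \ge\ \frac u6\Big(\frac{4u}{2+u}+\frac u{1+u}\Big)=\Big(1-\frac\alpha3\Big)\frac{u^2}{2+u}.$$
Indeed, the difference of the two sides vanishes at $u=0$ and has derivative $u^4/(6(1+u)^2(2+u)^2)\ge0$. Since $A=du^2/(4+2u)$, equation (7) gives
$$\mathbb Ee^{\alpha(Z_0-\theta)}\le e^{-(1-\alpha/3)A-(\alpha/3)B}\le\max(e^{-A},e^{-B}).$$
As $J\ge1$, the right side of (8) is at most $(\alpha+\beta)\max(e^{-A},Je^{-B})$. This proves the bound.

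The Gaussian case is a standard computation [8, 11]. After rotating $\Lambda_j^{-1/2}(h_i(x)-m_j)$, the score $Z_j$ is a sum of squares of independent normal variables. For one such variable $Y$, with mean $q$ and variance $v\ge0$, and for any $\beta\ge0$,
$$\log\mathbb Ee^{-\beta Y^2}=-\tfrac12\log(1+2\beta v)-\frac{\beta q^2}{1+2\beta v}\le-\beta(v+q^2)+\beta^2(v^2+2vq^2).$$
Here we used $\log(1+z)\ge z-z^2/2$ and $1/(1+z)\ge1-z$ for $z\ge0$. The right side equals $-\beta\,\mathbb EY^2+\frac12\beta^2\operatorname{Var}(Y^2)$. Summing over the coordinates gives (5). $\square$

**Remark.** The threshold is moved because the chi-square estimate in [1, Eq. 20] is also incorrect. Its exponent $A$ comes from replacing the integral in (7) by the midpoint rule, which overestimates the integral of a strictly concave function. By Cramér's theorem, (7) has the exact exponential rate, so that estimate fails for fixed $\delta>0$ and large $d$. Under (5), the term $2a/3$ in $B$ leaves enough room to make up the difference.

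## C INDEPENDENT SUB-GAUSSIAN COORDINATES

This appendix covers the other standard concentration condition and is not used above. The argument is a one-sided version of the Gaussian comparison behind the Hanson–Wright inequality [4], and we claim no novelty for it.

**Proposition C.1.** *Suppose that Assumption 2.1 holds and that $\Lambda_j\succeq\lambda_0I$ for every rival. For each $i\ne k$, suppose that $X=h_i(x)-\mathbb Eh_i(x)$ has independent coordinates with $\mathbb Ee^{zX_l}\le e^{K^2z^2/2}$ for all real $z$. Then (3) holds with $c=1/128$.*

**Proof.** Only Step 3 changes. We may assume $a\le\mu$, since otherwise $\{Z_j\le\mu-a\}$ is empty. Put $M=\Lambda_j^{-1}$, $M_0=M-\operatorname{diag}M$, $q=\mathbb Eh_i(x)-m_j$ and $V=b^2d+b\,\mathbb EZ_j$. Then $Z_j-\mathbb EZ_j=T+Q$, where
$$T=\sum_lM_{ll}(X_l^2-\mathbb EX_l^2),\qquad Q=X^\top M_0X+2q^\top MX.$$
Let $0\le\beta\le1/(4b)$.

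Markov's inequality gives $\Pr(|X_l|\ge r)\le2e^{-r^2/(2K^2)}$, so $\mathbb EX_l^4\le16K^4$. Since $e^{-z}\le1-z+z^2/2$ for $z\ge0$, independence gives $\mathbb Ee^{-\beta T}\le e^{8\beta^2b^2d}\le e^{8\beta^2V}$.

The function $Q$ is affine in each coordinate. Replacing the $X_l$ one at a time by independent $\mathcal N(0,K^2)$ variables therefore cannot decrease $\mathbb Ee^{-\beta Q}$. After this replacement and a rotation, $-Q$ becomes $\sum_l(\gamma_lg_l^2+\eta_lg_l)$ with independent standard normal $g_l$. The matrix $M_0$ has trace zero and is a difference of two matrices between $0$ and $I/\lambda_0$. Also $q^\top Mq\le\mathbb EZ_j$. Thus
$$\sum_l\gamma_l=0,\qquad|\gamma_l|\le b,\qquad\sum_l\eta_l^2=4K^2\|Mq\|^2\le4b\,\mathbb EZ_j.$$
Using $-\log(1-z)\le z+z^2$ for $|z|\le1/2$, we obtain
$$\log\mathbb Ee^{-\beta Q}\le\sum_l\Big(-\tfrac12\log(1-2\beta\gamma_l)+\frac{\beta^2\eta_l^2}{2(1-2\beta\gamma_l)}\Big)\le\beta^2\sum_l(2\gamma_l^2+\eta_l^2)\le8\beta^2V.$$

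Let $w=\mathbb EZ_j-\mu+a$, so that $a\le w\le\mathbb EZ_j$. Choose $\beta=w/(32V)\le1/(32b)$. If $Z_j\le\mu-a$, then $T\le-w/2$ or $Q\le-w/2$. Hence
$$\Pr(Z_j\le\mu-a)\le2e^{-\beta w/2+8\beta^2V}=2e^{-w^2/(128V)}.$$
Finally, put $V_0=b^2d+b\mu$. Then $V=V_0+b(w-a)$ and $ba\le V_0$, so $w/V\ge a/V_0$ and $w^2/V\ge a^2/V_0$. Together with Steps 1 and 2, this gives (3). $\square$

## D LIMITATIONS

We do not prove Theorem 3.4 of [1] under its literal hypotheses, because Proposition 4.1 rules that out. Theorem 4.2 keeps its conclusion and its range of parameters and drops the volume condition, but it strengthens the variance hypothesis. Our recovery of (3) applies to the two concentration conditions stated here. Our comparison of methods is with the proof in [1] and with the Hanson–Wright route, since we could not inspect the proof in [2].
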